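# Safe Reinforcement Learning from Anonymous Evaluators Who Disagree: The Exact Query Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for *Safe Reinforcement Learning from Human Feedback* (Safe RLHF) usually treat all evaluators as noisy copies of one person. If evaluators disagree and each gives one anonymous comparison, the policy that is best on average cannot be identified in bandit models. We show that this barrier disappears in infinite horizon discounted constrained Markov decision processes, provided that every state has a predecessor and trajectory lengths are flexible. Each evaluator may have their own reward, safety utility, unknown smooth link function, and unknown discount factor in a given interval $I\subset(0,1)$. We give a primal-dual policy gradient method that fits no reward model and finds a feasible, $\varepsilon$-optimal policy for the population average from $\varepsilon^{-\alpha-o(1)}$ comparisons. Here $\alpha=2/(1-\omega)$, where $\omega$ is the probability that planar Brownian motion from the origin hits $I$ before the unit circle. We prove that no algorithm has a smaller exponent. The exponent is $2$ for a common discount factor, and below $2.07$ whenever all discount factors are at least $0.9$.

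## 1 Introduction

Language models are aligned by asking people to compare their outputs. Safe RLHF (Dai et al., 2023) collects separate judgments of helpfulness and harmlessness, and maximizes the first subject to a constraint on the second. Liu, Kline and Wei (2026) placed this problem in an infinite horizon discounted constrained Markov decision process (CMDP). They show a pair of trajectories to $M$ evaluators, average the answers, and invert a known link function. Their bound for natural policy gradient amounts to $\widetilde O(|S||A|\varepsilon^{-4})$ queries. They also raise the question of how to make use of trajectories of arbitrary length.

Inverting the average answer is justified when all $M$ evaluators have the same reward, link and discount factor. But people disagree about what is helpful, what is harmful, and how much the future matters. The natural goal is then the best policy for the population on average.

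In bandit models, anonymous comparisons do not determine that policy (Siththaranjan et al., 2023; Shirali et al., 2025). With one comparison per person, every method loses a constant fraction of the optimal average utility in the worst case, however many people are asked (Gölz et al., 2025). Existing remedies collect more information, such as evaluator identities (Shirali et al., 2025) or response times (Echenique et al., 2026).

This paper shows that discounting and flexible lengths already supply the missing information. Placing $n$ steps of earlier interaction before a comparison multiplies evaluator $i$'s return difference by $\gamma_i^n$. For large $n$, every evaluator responds almost linearly, and linear responses can be averaged. However, the delay weakens the signal and gives extra weight to patient evaluators, whom the learner cannot recognize. We determine the exact polynomial cost of undoing both effects.

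**Summary of contribution:**

1. We give an algorithm that finds an exactly feasible, $\varepsilon$-optimal policy for an arbitrary population, using one anonymous bit per evaluator. With Slater margin $\xi$, it makes $|S||A|(\varepsilon\xi)^{-\alpha-o(1)}$ queries, up to a logarithmic factor (Theorem 3.1).
2. We prove that $(\varepsilon\xi)^{-\alpha+o(1)}$ queries are necessary, even with known dynamics and a known Bradley–Terry link. If trajectory lengths are capped, no number of queries suffices for small $\varepsilon$ (Theorem 4.1).
3. The same theorems show that the tolerable error in the feedback model is $(\varepsilon\xi)^{\alpha/2\pm o(1)}$.
4. When the evaluators' horizons are long and within a bounded ratio, the query count is polynomial in the horizon (Corollary 3.1).

To our knowledge, no consistent algorithm was previously known for this problem. Appendix A credits the earlier ideas that the proofs use.

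## 2 Preliminary

**Infinite Horizon Discounted CMDP with a Population:** The environment has finite state and action spaces $S$ and $A$, a transition kernel $P$, an initial distribution $\rho$, and a given safety threshold $b\ge0$. As in Liu et al. (2026), a simulator samples from $\rho$ and from any $P(\cdot\mid s,a)$.

An evaluator $i$ has a reward and a utility $r_i,g_i:S\times A\to[0,1]$, two link functions $\sigma_{i,r},\sigma_{i,g}$, and a discount factor
$$\gamma_i\in I=[\gamma_-,\gamma_+]\subset(0,1).$$
A *population* is any probability distribution over evaluators, and $\mathbb E_i$ denotes its expectation. These attributes may be arbitrarily correlated. The learner knows $I$ but not the population. We write $h=1/(1-\gamma_+)$.

**Trajectory Reward and Utility:** A trajectory is a finite sequence $\tau=((s_t,a_t))_{t\ge0}$. It is *possible* if each of its transitions has positive probability. For $\diamond\in\{r,g\}$, let
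$$R_{i,\diamond}(\tau)=\sum_t\gamma_i^t\,\diamond_i(s_t,a_t)\in[0,h].$$

**Link function:** The links are unknown and may differ between evaluators.

**Assumption 2.1.** Every link $\sigma:\mathbb R\to[0,1]$ is infinitely differentiable, with $\sigma'(0)=1/4$ and $\sup|\sigma^{(j)}|\le L_j$ for given constants $L_j$, $j\ge2$.

The logistic link qualifies, as do rescaled probit and Cauchy links. The slope condition fixes the unit of each person's reward. Some such convention is needed, because doubling a reward and halving the argument of the link changes no response.

**Human Feedback:** A query consists of $\diamond\in\{r,g\}$ and two possible trajectories $\tau^1,\tau^0$, whose lengths may differ. A fresh evaluator answers it, and the learner sees only a bit $o$ with
$$\mathbb P(o=1)=\mathbb E_i\,\sigma_{i,\diamond}\big(R_{i,\diamond}(\tau^1)-R_{i,\diamond}(\tau^0)\big).\tag{1}$$
The feedback is *$\zeta$-misspecified* if the conditional probability of $o=1$, given the query and the past, may differ from (1) by up to $\zeta$. This covers a fraction $\zeta$ of adversarial evaluators. Unless stated otherwise, $\zeta=0$.

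**Problem Formulation:** Let $V^\pi_\diamond=\mathbb E_i\mathbb E_\pi\sum_{t\ge0}\gamma_i^t\diamond_i(s_t,a_t)$, with $s_0\sim\rho$. The problem is
$$V_r^\star=\sup_\pi V_r^\pi\quad\text{subject to}\quad V_g^\pi\ge b.\tag{2}$$
The supremum is over randomized history-dependent policies, since stationary ones need not be optimal when discount factors differ. An *$\varepsilon$-solution* is a policy with $V_g^\pi\ge b$ and $V_r^\pi\ge V_r^\star-\varepsilon$.

**Assumption 2.2 (Slater condition).** Some policy $\bar\pi$ satisfies $V_g^{\bar\pi}\ge b+\xi$, for a given $\xi\in(0,1]$.

**Assumption 2.3 (Predecessors).** For each state $s$, the learner knows a pair $(s',a')$ with $P(s\mid s',a')>0$.

Such pairs exist in every communicating MDP. When they exist, the simulator finds them without human feedback. Section 4 shows that the assumption cannot be dropped.

**Harmonic measure:** View $I$ as a subset of the complex unit disc. If $\gamma_-<\gamma_+$, let $\omega(z)$ be the continuous function on the closed disc that equals $1$ on $I$, equals $0$ on the unit circle, and is harmonic in between. It is the probability that Brownian motion from $z$ hits $I$ before the circle. Put $\omega=\omega(0)$, and put $\omega=0$ if $I$ is a point. Define
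$$\alpha=\alpha(I)=\frac{2}{1-\omega}.$$
Then
$$2\le\alpha(I)\le\frac{\pi}{2\arctan\sqrt{\gamma_-}},\tag{3}$$
and the upper bound is the limit as $\gamma_+\to1$. To see this, enlarge $I$ to the slit $[\gamma_-,1)$. A Möbius map followed by a square root sends the slit disc to the upper half disc, and $0$ to $\mathrm i\sqrt{\gamma_-}$. The semicircle has harmonic measure $\frac4\pi\arctan\sqrt{\gamma_-}$ at that point.

## 3 NPGPD-DC: Natural Policy Gradient Primal-Dual Method from Delayed Comparisons

Each of our queries shows the same trajectory twice, preceded by different amounts of earlier interaction.

Fix a state $s$. Following predecessors backwards gives state-action pairs $z_1,z_2,\dots$, where $z_j$ occurs $j$ steps before $s$. Call $d\ge1$ a *period* of $s$ if $z_{j+d}=z_j$ for all $j>d$. Multiples of a period are periods.

The backward sequence of states enters a cycle. The least positive multiple of the cycle length that is at least the entry time is a period $d_s\le|S|$. Let $D=\max_s d_s$. If every state can return to itself in one step, one can take $D=1$.

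For a trajectory $\tau$ that starts at $s$, or for the empty trajectory $\varnothing$, define the delayed trajectory
$$\tau^{[n]}=(z_n,\dots,z_1,\tau).$$
It is possible whenever $\tau$ is.

**Lemma 3.1.** *Fix $i$, $\diamond$, $s$ and a period $d$ of $s$, and write $x=\gamma_i$ and $R=R_{i,\diamond}$. There are numbers $Y(\tau)\in[-h,h]$ with $Y(\tau)-Y(\varnothing)=x^dR(\tau)$ such that, for all integers $n,k,m\ge0$,*
$$R(\tau^{[n+d+dk]})-R(\tau^{[n+d+dm]})=Y(\tau)\,x^n(x^{dk}-x^{dm}).$$

*Proof.* Let $u=(z_{2d},\dots,z_{d+1})$ and $\bar R=R(u)/(1-x^d)\in[0,h]$. Set $Y(\tau)=R(\tau^{[d]})-\bar R$. The first two claims are immediate.

By periodicity, $\tau^{[n+d+dk]}$ consists of $(z_{n+d},\dots,z_{d+1})$, then $k$ copies of $u$, then $\tau^{[d]}$. Its return is therefore
$$R(z_{n+d},\dots,z_{d+1})+x^n\big(\bar R+x^{dk}Y(\tau)\big).$$
Subtract the same expression with $m$ in place of $k$. ∎

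We next combine these queries so that every evaluator responds linearly. A finitely supported real array $w=(w_{nkm})_{n,k,m\ge0}$ is an *$(I,d,B,\beta)$-filter* if
$$\Big|\sum_{n,k,m}w_{nkm}\,\sigma\big(y\,x^n(x^{dk}-x^{dm})\big)-y\,x^{-d}\Big|\le\beta\tag{4}$$
for all $x\in I$, all $|y|\le B$, and all links satisfying Assumption 2.1. We write $\|w\|_1=\sum|w_{nkm}|$.

**Lemma 3.2.** *For every $d\ge1$ and $\kappa>0$ there is $C=C(I,d,\kappa,(L_j))$ with the following property. For all $B\ge1$ and $\beta\in(0,1)$, there is an $(I,d,B,\beta)$-filter supported on $n\le C\log(2B/\beta)$ and $k,m\le C$, with*
$$(\|w\|_1/\beta)^2\le C B^{C}\beta^{-\alpha-\kappa}.$$

This is the main technical result, and it is proved in Appendix B. The filter does not depend on the population. It is obtained from an explicit polynomial recursion and a convex program with $O(\log(2B/\beta))$ variables.

### 3.1 Algorithm

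Given an accuracy $\varepsilon$ and a failure probability $p$, set
$$\varepsilon_V=\frac{\varepsilon\xi}{8h},\qquad H=\Big\lceil h\log\frac h{\varepsilon_V}\Big\rceil,\qquad\bar\lambda=\frac{8h}\xi,\qquad\beta=\frac{\varepsilon}{12H(1+\bar\lambda)}.$$
For each $s$, take an $(I,d_s,h,\beta/4)$-filter $w^s$. Set
$$G=\max\{h,\,2\max_s\|w^s\|_1\},\qquad\iota=\log\frac{H|S||A|+2}{p},\qquad T=\Big\lceil\frac{11\,\iota\,G^2}{\beta^2}\Big\rceil,$$
$$\eta_1=\frac{\sqrt{2\iota/T}}{(1+\bar\lambda)G},\qquad\eta_2=\frac{\bar\lambda}{2G\sqrt T}.$$

We use the softmax policy $\pi^{(j)}_t(a\mid s)\propto\exp\theta^{(j)}_{t,s,a}$ at times $t<H$, and uniform actions afterwards. Start from $\theta^{(1)}=0$ and $\lambda^{(1)}=0$. Iteration $j=1,\dots,T$ has four steps.

**Step 1: Collect trajectories.** For each $t<H$ and each $(s,a)$, start from $(s,a)$ at time $t$ and run $\pi^{(j)}$ through time $H-1$. Call the result $\tau$.

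**Step 2: Collect delayed comparisons.** For each such $\tau$ and each $\diamond\in\{r,g\}$, draw $(n,k,m)$ with probability $|w^s_{nkm}|/\|w^s\|_1$, and draw a uniform sign $\chi$. Let $\tilde\tau=\tau$ if $\chi=1$, and $\tilde\tau=\varnothing$ otherwise. With $d=d_s$, ask one evaluator to compare
$$\tau^1=\tilde\tau^{[t+n+d+dk]}\quad\text{and}\quad\tau^0=\tilde\tau^{[t+n+d+dm]}.$$

**Step 3: Estimate the action values.** From the answer $o$, set
$$\hat Q^{(j)}_{\diamond,t}(s,a)=2\|w^s\|_1\,\chi\operatorname{sign}(w^s_{nkm})\,o.$$
Draw $s_0\sim\rho$ and $a_0\sim\pi_0^{(j)}(\cdot\mid s_0)$, and set $\hat V_g^{(j)}=\hat Q^{(j)}_{g,0}(s_0,a_0)$.

**Step 4: Update the policy and the multiplier.** With $\mathcal P$ denoting projection,
$$\theta^{(j+1)}_{t,s,a}=\theta^{(j)}_{t,s,a}+\eta_1\big(\hat Q^{(j)}_{r,t}+\lambda^{(j)}\hat Q^{(j)}_{g,t}\big)(s,a),$$
$$\lambda^{(j+1)}=\mathcal P_{[0,\bar\lambda]}\big(\lambda^{(j)}-\eta_2(\hat V^{(j)}_g-b-\varepsilon_V)\big).$$

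The output $\hat\pi$ draws $j$ uniformly from $\{1,\dots,T\}$ at the start of the interaction and follows $\pi^{(j)}$.

### 3.2 Analysis

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold, and let $\kappa>0$. There is $C=C(I,D,\kappa,(L_j))$ such that, for all $\varepsilon,p\in(0,1)$ and every population, NPGPD-DC returns an $\varepsilon$-solution with probability at least $1-p$. With filters from Lemma 3.2, it makes at most*
$$C\,|S||A|\,(\varepsilon\xi)^{-\alpha-\kappa}\log\frac{2|S||A|}{p}$$
*queries, on trajectories of length at most $C\log(2/(\varepsilon\xi))$. The guarantee also holds under $\zeta$-misspecification with $\zeta\le(\varepsilon\xi)^{(\alpha+\kappa)/2}/C$.*

The proof is in Appendix D.

**Insights:** The dependence on $\varepsilon$ has two factors:
$$\varepsilon^{-\alpha}=\underbrace{\varepsilon^{-2}}_{\text{averaging noisy bits}}\cdot\underbrace{\varepsilon^{-2\omega/(1-\omega)}}_{\text{correcting for unequal patience}}.$$
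With a common discount factor the second factor is absent, however much the rewards and links vary. In general, (3) gives the following bounds.

| Smallest discount factor $\gamma_-$ | 0.5 | 0.9 | 0.99 |
|---|---|---|---|
| Upper bound on $\alpha$ | 2.56 | 2.07 | 2.007 |

The constant in Theorem 3.1 depends on $I$. Measuring delays in blocks makes it polynomial in the horizon when the evaluators' horizons are comparable.

**Corollary 3.1.** *Let $\varrho\ge1$ and $\kappa>0$. There is $C'=C'(\varrho,\kappa,(L_j))$ such that, if $\gamma_-\ge\gamma_+^{\varrho}$ and $h\ge C'D$, the query bound in Theorem 3.1 can be replaced by*
$$C'h^{C'}|S||A|\,(\varepsilon\xi)^{-2-\kappa}\log\frac{2|S||A|}{p}.$$

For comparison, inverting the logistic link over the full range of returns has a Lipschitz constant exponential in $h$, even when all evaluators agree.

## 4 Lower Bound: The Exponent Is Optimal

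An evaluator with discount factor $0$ sees only the first step, so the bandit impossibility applies to that evaluator. No such evaluator belongs to our populations. However, responses are analytic in the discount factor, and analytic continuation transfers part of the impossibility from $0$ to $I$. Harmonic measure determines how much is transferred.

### 4.1 Construction

The environment has states $\{s_0,s_1\}$ and actions $\{0,1,2\}$, and it starts at $s_0$. Action $0$ stays at $s_0$. Actions $1$ and $2$ lead to the absorbing state $s_1$. Assumption 2.3 holds with $D=1$.

Every link is logistic, and the learner knows this and the dynamics. The learner may adaptively query any two sequences of state-action pairs, including impossible ones.

### 4.2 Analysis

**Theorem 4.1.** *Let $\kappa\in(0,1)$. There are $c,\varepsilon_0>0$, depending only on $I$ and $\kappa$, for which the following statements hold in this environment. Say that an algorithm succeeds if it returns an $\varepsilon$-solution with probability at least $2/3$ on every instance under consideration.*

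*(a) For $\varepsilon\le\varepsilon_0$, success requires $c\,\varepsilon^{-\alpha+\kappa}$ queries, even when every policy is feasible.*

*(b) For $\varepsilon\le\varepsilon_0$ and $\xi\le1/8$, success under Assumption 2.2 requires $c\,(\varepsilon\xi)^{-\alpha+\kappa}$ queries. It is impossible under $\zeta$-misspecification with $\zeta\ge(\varepsilon\xi)^{(\alpha-\kappa)/2}/c$.*

*(c) For every $H_0$ there is an $\varepsilon>0$ for which no algorithm restricted to trajectories of length at most $H_0$ succeeds. This holds for any number of queries, even with a common known discount factor.*

The proof is in Appendix C.

Fix $|S|\ge2$, $|A|\ge3$, $\xi$, and constants $L_j$ that admit the logistic link. Let $N^\star(\varepsilon)$ be the minimax number of queries under Assumptions 2.1–2.3. Padding the construction with absorbing states and copies of action $0$, the two theorems give
$$\boxed{\ \lim_{\varepsilon\to0}\frac{\log N^\star(\varepsilon)}{\log(1/\varepsilon)}=\frac{2}{1-\omega}\ }$$

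Part (c) is not caused by truncating the objective, since the optimal policy in that instance collects all of its reward at the first step. Its proof also shows that Assumption 2.3 cannot be dropped.

## 5 Conclusion

In discounted CMDPs where every state has a predecessor, one anonymous comparison per evaluator suffices to solve Safe RLHF for the population average. The optimal query exponent is determined by the harmonic measure of the range of discount factors, and trajectories of unbounded length are necessary.

The result concerns the exponent. We have not optimized the constants, which grow as $\kappa\to0$, or shown that the factor $|S||A|$ is necessary. The method uses a simulator and guarantees safety only for its output. It also relies on evaluators discounting as in (1), up to the stated tolerance, and we have not tested this on people. Non-exponential discounting and evaluator-specific safety thresholds remain open.

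# Supplementary Materials

## A Related work

**RLHF and Safe RLHF.** Zhang and Ying (2024) estimate return differences by inverting a known link. Liu et al. (2026) extend this to discounted CMDPs. Chen et al. (2026) add safety during training, with a leading query term of $\widetilde O(\varepsilon^{-8})$. For one reward and a known link, Wang et al. (2023) obtain $\varepsilon^{-2}$ rates without constraints. They also show that an unknown link can prevent identification in episodic problems. Zhang and Ying (2025) allow an unknown link and prove approximate stationarity. All of these works assume a common reward.

**Heterogeneous evaluators.** The impossibility results cited in the introduction concern a fixed finite set of alternatives. Theorem 4.1(c) is a version of that phenomenon. The closest antecedent of our positive result is Fox et al. (2012), who identify the moments of a random coefficients logit model by differentiating at zero covariates. That requires covariates that can be scaled in the same known way for everyone. Here the learner controls only integer delays, which act differently on each person.

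Stochastic choice under random discounting is studied by Lu and Saito (2018). Weitzman (1998) observed that the most patient discount rate dominates at long delays. Pitis (2023) studies the aggregation of known objectives with different discount factors.

**Techniques.** The duality between linear estimators and two-point lower bounds follows Donoho and Liu (1991). Moitra and Saks (2013) and Polyanskiy et al. (2017) combined such duality with complex analysis for population recovery. Our uses of the maximum principle are versions of the classical two-constants theorem (Ransford, 1995). The optimization loop is that of Ding et al. (2020), analyzed state by state as in Even-Dar et al. (2009). The new steps are the delayed queries, the exact cancellation in Lemma B.1, and the reduction of both bounds to the same continuation problem between $I$ and the point $0$.

## B Supporting Lemmas

We write $\|f\|_I=\sup_I|f|$. For a polynomial $v$, $\|v\|_1$ is the sum of the absolute values of its coefficients. For a signed measure $\nu$, $\|\nu\|$ is its total variation norm. The value of $C$ may change from line to line.

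Call a nonzero real polynomial *admissible* if each of its roots is zero or has modulus one. The first lemma cancels any fixed number of nonlinear Taylor terms, for all discount factors at once.

**Lemma B.1.** *For each $J\ge2$ there is a finitely supported real array $(u_{km})_{k,m\ge0}$ such that*
$$\Phi_j(x)=\sum_{k,m}u_{km}(x^k-x^m)^j$$
*is identically zero for $j\in\{0,\dots,J-1\}\setminus\{1\}$, and $\Phi_1$ is admissible. Here $0^0=1$.*

*Proof.* Encode the array as $U(X,Y)=\sum u_{km}X^kY^m$. The binomial theorem gives
$$\Phi_j[U](x)=\sum_{l_1+l_2=j}\binom j{l_1}(-1)^{l_2}U(x^{l_1},x^{l_2}).\tag{5}$$
Consequently, for every polynomial $f$,
$$\Phi_j[f(XY)U](x)=f(x^j)\,\Phi_j[U](x).\tag{6}$$

For $J=2$, take $U=1-Y$. Then $\Phi_0=0$ and $\Phi_1=x-1$.

Suppose $U$ works for some $J\ge2$. Define
$$W(X,Y)=\prod(X^{l_2}-Y^{l_1}),$$
where the product runs over nonnegative integer pairs with $1\le l_1+l_2\le J$, except $(J-1,1)$.

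Let $l_1+l_2\le J$ and $(l_1,l_2)\ne(J-1,1)$. Then $W(x^{l_1},x^{l_2})=0$, because the factor indexed by that pair vanishes. For the pair $(0,0)$, every factor vanishes.

At the excluded pair, the factors are $x^{(J-1)l_2}-x^{l_1}$. None of them is zero, since $l_1=(J-1)l_2$ and $1\le l_1+l_2\le J$ would force $(l_1,l_2)=(J-1,1)$. Thus
$$E(x)=-J\,W(x^{J-1},x)$$
is admissible. By (5), every polynomial $\psi$ satisfies
$$\Phi_j[\psi(Y)W]=0\quad(j<J),\qquad\Phi_J[\psi(Y)W]=\psi E.\tag{7}$$

Let $f(z)=\prod(z-z_0^J)$, where $z_0$ runs over the roots of $E$ with multiplicity. Then $f$ is real and admissible, and $E(x)$ divides $f(x^J)$. Hence
$$\psi(x)=f(x^J)\,\Phi_J[U](x)/E(x)$$
is a real polynomial. Put $U'=f(XY)U-\psi(Y)W$.

By (6) and (7), $\Phi_j[U']=0$ for $j=0,2,\dots,J$. Moreover, $\Phi_1[U']=f\,\Phi_1[U]$ is admissible. So $U'$ works for $J+1$. ∎

The next lemma bounds the cost of dividing out the remaining factor. Admissibility ensures that the only pole inside the unit disc is at $0$.

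**Lemma B.2.** *Let $\gamma_-<\gamma_+$ and $0<\vartheta<(1-\omega)/3$. There is $r_0\in(0,\gamma_-)$, depending only on $I$ and $\vartheta$, with the following property. For each admissible $q$ there is $C$ such that, for all integers $K\ge0$ and all $\delta\in(0,1)$, some real polynomial $v$ of degree at most $\log(1/\delta)/\log(1/\gamma_+)$ satisfies*
$$\Big\|\frac{x^{-K}}{q(x)}-v\Big\|_I+\delta\|v\|_1\le C\,r_0^{-K}\delta^{1-\omega-2\vartheta}.$$

*Proof.* Choose $r_0<\gamma_-$ so that $\omega(z)\le\omega+\vartheta$ for $|z|\le r_0$. Put $f=x^{-K}/q$.

*Duality.* On the real space $C(I)$, define the seminorm
$$\mathcal N(\phi)=\inf_v\{\|\phi-v\|_I+\delta\|v\|_1\},$$
where $v$ ranges over real polynomials. By Hahn–Banach, some linear functional is bounded in absolute value by $\mathcal N$ and equals $\mathcal N(f)$ at $f$. We have $\mathcal N\le\|\cdot\|_I$ and $\mathcal N(x^k)\le\delta$ for $k\ge0$. The functional is therefore a signed measure $\nu$ on $I$ with
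$$\|\nu\|\le1,\qquad\int f\,d\nu=\mathcal N(f).$$
For $k\in\mathbb Z$, write $m_k=\int x^kd\nu$. Then
$$|m_k|\le\min\{\delta,\gamma_+^k\}\le\delta^{1-\vartheta}\gamma_+^{\vartheta k}\qquad(k\ge0).\tag{8}$$

*Negative moments.* Let
$$F(z)=\int\frac{d\nu(x)}{x-z},\qquad\Omega=\{z:|z|<1,\ \omega(z)<1-\vartheta\}.$$
The closure of $\Omega$ has positive distance from $I$. So $F$ is analytic near that closure and bounded on it by a constant depending only on $I$ and $\vartheta$.

On the unit circle, $F(z)=-\sum_{k\ge0}m_kz^{-k-1}$, and (8) gives $|F|\le C\delta^{1-\vartheta}$. On the rest of $\partial\Omega$ we have $\omega(z)=1-\vartheta$. Thus
$$|F(z)|\le C\delta^{1-\vartheta-\omega(z)}$$
on all of $\partial\Omega$. Since $\log|F|$ is subharmonic and $\omega(z)$ is harmonic, the same bound holds in $\Omega$.

The disc $|z|\le r_0$ lies in $\Omega$, and there $F(z)=\sum_{k\ge1}m_{-k}z^{k-1}$. Cauchy's estimate yields
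$$|m_{-k}|\le C\,r_0^{-k}\delta^{1-\omega-2\vartheta}\qquad(k\ge1).\tag{9}$$

*Summation.* Since $q$ is admissible, $1/q(z)=\sum_{n\ge-n_0}c_nz^n$ on $0<|z|<1$, for some $n_0\ge0$. As $r_0\le\gamma_+^\vartheta$, (8) and (9) give
$$|m_{n-K}|\le C\,r_0^{-K}\gamma_+^{\vartheta n}\delta^{1-\omega-2\vartheta}\qquad(n\ge-n_0),$$
where the finitely many negative $n$ affect only $C$. The sum $\sum_n|c_n|\gamma_+^{\vartheta n}$ is finite. Therefore
$$\mathcal N(f)=\sum_nc_nm_{n-K}\le C\,r_0^{-K}\delta^{1-\omega-2\vartheta}.$$

Choose $v$ attaining at most twice this bound, and delete each term $v_nx^n$ with $\gamma_+^n\le\delta$. A deletion raises $\|f-v\|_I$ by at most $\delta|v_n|$ and lowers $\delta\|v\|_1$ by exactly that amount. This gives the degree bound. ∎

**Proof of Lemma 3.2.** Suppose first that $I$ is a point. Brownian motion does not hit points, so the harmonic measure of an interval shrinking to $I$ tends to $0$. We may then replace $I$ by a slightly larger interval and halve $\kappa$. So assume $\gamma_-<\gamma_+$.

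Choose $\vartheta\in(0,(1-\omega)/3)$ with $2/(1-\omega-3\vartheta)\le\alpha+\kappa$. Take $r_0$ from Lemma B.2, and put
$$c=\frac{\log(1/r_0)}{\log(1/\gamma_+)}>1,\qquad J=\lceil c/\vartheta\rceil.$$
Take $u$ and $\Phi_1$ from Lemma B.1, and set $q(x)=x^d\Phi_1(x^d)$, which is admissible. None of these choices depends on $B$ or $\beta$.

For $\delta\in(0,1)$, let $K$ be the least integer with $B\gamma_+^K\le\delta^{\vartheta/c}$. Then
$$(B\gamma_+^K)^J\le\delta,\qquad r_0^{-K}\le r_0^{-1}B^c\delta^{-\vartheta}.\tag{10}$$
Take $v=\sum_nv_nx^n$ from Lemma B.2. Define $w_{K+n,k,m}=4v_nu_{km}$, and set all other entries to zero.

Expand the link in (4) at $0$ through order $J-1$. By Lemma B.1, only the linear term survives the sum over $k$ and $m$. Since $\sigma'(0)=1/4$, that term contributes
$$y\,x^K\Phi_1(x^d)\,v(x)=y\,x^{-d}+y\,x^K\Phi_1(x^d)\Big(v(x)-\frac{x^{-K}}{q(x)}\Big).$$
Every argument of the link has absolute value at most $B\gamma_+^K$. By (10), the Taylor remainders contribute at most $L_J\delta\|w\|_1$.

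Now $\|w\|_1=4\|u\|_1\|v\|_1$. By Lemma B.2 and (10), both the left side of (4) and $\delta\|w\|_1$ are at most
$$C_1B^{c+1}\delta^{1-\omega-3\vartheta}$$
for a constant $C_1\ge1$. Choose $\delta$ to make this quantity equal to $\beta$. Then (4) holds, and
$$(\|w\|_1/\beta)^2\le\delta^{-2}\le(C_1B^{c+1}/\beta)^{\alpha+\kappa}.$$
Both $K$ and $\deg v$ are $O(\log(2B/\beta))$, and the support of $u$ is fixed. ∎

The last lemma runs the continuation argument in the opposite direction.

**Lemma B.3.** *Let $\sigma$ be the logistic link and let $\kappa\in(0,1)$. There is $C$ such that, for all sufficiently small $\Delta>0$, there are probability measures $\mu^+,\mu^-$ on $I\times[0,1/2]$ with these properties:*

1. *They have the same first marginal.*
2. *The means $m^\pm=\int y\,d\mu^\pm(x,y)$ satisfy $m^+-m^-=\Delta$.*
3. *For every power series $\psi$ with coefficients in $\{-1,0,1\}$,*
$$\Big|\int\sigma(y\psi(x))\,d(\mu^+-\mu^-)(x,y)\Big|\le C\Delta^{(\alpha-\kappa)/2}.$$

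*Proof.* First suppose $\gamma_-<\gamma_+$. Choose $\vartheta\in(0,\omega)$ such that $\ell=1-\omega+\vartheta$ satisfies $2/\ell\ge\alpha-\kappa$. Note that $\ell<1$. Choose $r_1\in(\gamma_+,1)$ with $\omega(z)\le\vartheta$ on $|z|=r_1$.

*A measure on discount factors.* Let $\mathcal H$ be the real vector space of functions that are analytic near $|z|\le r_1$ and real on the real axis. Write $\|F\|_*$ for the supremum on that disc. For $\delta\in(0,1)$ we claim
$$\delta^\ell|F(0)|\le\|F\|_I+\delta\|F\|_*\qquad(F\in\mathcal H).\tag{11}$$
Normalize the right side to $1$. Then
$$\log|F(z)|\le(1+\vartheta-\omega(z))\log(1/\delta)$$
holds on $I$ and on $|z|=r_1$. By the maximum principle it holds at $0$, which is (11).

Give $C(I)\times\mathcal H$ the norm $\|\phi\|_I+\delta\|F\|_*$. By (11), the functional $(F|_I,F)\mapsto\delta^\ell F(0)$ has norm at most $1$. Extend it by Hahn–Banach and restrict it to $C(I)\times\{0\}$. This gives a signed measure $\nu$ on $I$ with $\|\nu\|\le1$ and
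$$\Big|\int F\,d\nu-\delta^\ell F(0)\Big|\le\delta\|F\|_*.$$
For small $\delta$, it follows that
$$\nu(I)\ge\delta^\ell/2,\qquad\Big|\int F\,d\nu\Big|\le\delta\|F\|_*\quad\text{whenever }F(0)=0.\tag{12}$$
If $I$ is a point, (12) holds with $\ell=1$, any $r_1\in(\gamma_+,1)$, and $\nu$ a point mass of weight $\delta$.

*A measure on rewards.* Let $y_0=(1-r_1)/4$ and $\varphi=\sigma-1/2$. Let $\varsigma$ put weight $\varphi(y_0)$ at $2y_0$, weight $-\varphi(2y_0)$ at $y_0$, and the weight at $0$ that makes the total mass zero. Rescale so that $\|\varsigma\|=1$. Then
$$\int d\varsigma=\int\varphi\,d\varsigma=0,\qquad c_0:=\int y\,d\varsigma>0,$$
where the inequality follows from the strict concavity of $\varphi$ on $[0,\infty)$.

Define $F_\psi(z)=\int\sigma(y\psi(z))\,d\varsigma(y)$. For $|z|\le r_1$ we have $|y\psi(z)|\le1/2$. On the disc of radius $1/2$, $\sigma$ is analytic and bounded by $1$. Hence $F_\psi\in\mathcal H$ and $\|F_\psi\|_*\le1$. Since $\psi(0)\in\{-1,0,1\}$ and $\varphi$ is odd, $F_\psi(0)=0$.

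*The two laws.* Choose $\delta$ with $c_0\delta^\ell/2=\Delta$, and scale $\nu$ down so that $c_0\nu(I)=\Delta$. The product $\nu\otimes\varsigma$ has norm at most $1$ and zero first marginal. Its positive and negative parts therefore have equal first marginals. Add the same mass at $(\gamma_+,0)$ to both parts to obtain probability measures $\mu^\pm$.

Properties 1 and 2 hold by construction. By (12), the left side in property 3 is at most $\delta=(2\Delta/c_0)^{1/\ell}\le C\Delta^{(\alpha-\kappa)/2}$. ∎

## C Proof of Theorem 4.1

For a policy, let $P_a$ be the probability that it ever plays action $a\in\{1,2\}$ at $s_0$. Then $P_1+P_2\le1$. Below, rewards and utilities that are not specified are zero.

Suppose an evaluator with discount factor $x$ gives value $y$ to one state-action pair and zero to all others. The return difference in any query is then $y\psi(x)$, where $\psi$ has coefficients in $\{-1,0,1\}$ determined by the query and the pair. So Lemma B.3 applies.

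We use the following testing bound. Suppose that two populations have response probabilities within $\delta$ on every query, and have no common $\varepsilon$-solution. All response probabilities lie in $[\sigma(-h),\sigma(h)]$, so each answer contributes at most $C\delta^2$ to the Kullback–Leibler divergence. By the chain rule, $N$ adaptive queries give divergence at most $CN\delta^2$. Success on both populations requires total variation distance at least $1/3$. Pinsker's inequality then gives
$$N\ge c\,\delta^{-2}.\tag{13}$$

**We first prove (a).** Take $\Delta=8\varepsilon$, $g_i\equiv1$ and $b=0$. The first population has two equally likely groups.

- In one group, $(\gamma_i,y)\sim\mu^+$ and $r_i(s_0,1)=y$.
- In the other, $(\gamma_i,y)\sim\mu^-$ and $r_i(s_0,2)=y$.

The second population swaps $\mu^+$ and $\mu^-$. Utility queries have the same law in both populations, by property 1. Reward queries differ by at most $C\Delta^{(\alpha-\kappa)/2}$, by property 3.

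Waiting only lowers returns. In the first population, therefore,
$$V_r^\star=m^+/2,\qquad V_r^\pi\le\tfrac12\big(P_1m^++(1-P_1)m^-\big).$$
An $\varepsilon$-solution must have $P_1\ge3/4$. In the second population it must have $P_2\ge3/4$. These are incompatible, so (13) proves (a).

**We now prove (b).** Take $\Delta=16\varepsilon\xi$ and $b=m^-/2+1/4-\xi$. Every evaluator has $r_i(s_0,1)=1$. Population $\pm$ has two equally likely groups.

- In one group, $(\gamma_i,y)\sim\mu^\pm$ and $g_i(s_0,2)=y$.
- In the other, $\gamma_i=\gamma_+$, $g_i(s_0,2)=1/2$ and $g_i(s_0,1)=m^-+1/2-4\xi\in[0,1]$.

Reward queries have the same law in both populations. Utility queries differ by at most $\delta=C\Delta^{(\alpha-\kappa)/2}$.

Playing action $1$ immediately gives utility $b-\xi$. Playing action $2$ immediately gives $b+\xi$ in population $-$, and $b+\xi+8\varepsilon\xi$ in population $+$. So Assumption 2.2 holds in both.

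In population $-$, we have $V_g^\pi\le P_1(b-\xi)+(1-P_1)(b+\xi)$. Feasibility forces $P_1\le1/2$.

In population $+$, randomizing at time $0$ between actions $1$ and $2$ shows that, for $\varepsilon<1/4$,
$$V_r^\star\ge\frac{1+8\varepsilon}{2+8\varepsilon}>\frac12+\varepsilon.$$
Since $V_r^\pi\le P_1$, an $\varepsilon$-solution has $P_1>1/2$.

The query bound follows from (13). If $\zeta\ge\delta$, the two populations can generate identical feedback, so no algorithm succeeds.

**We finally prove (c).** Fix $\gamma\in I$. Queries of length at most $H_0$ produce only finitely many values $\psi(\gamma)$. On $[0,1/2]$, the function $y$ is not a linear combination of $1$ and the corresponding functions $\sigma(y\psi(\gamma))$. Such an identity would extend analytically to all real $y$, where only one side is bounded.

Hence some signed measure on $[0,1/2]$, of norm at most $1$, annihilates all these functions and gives $y$ a positive integral $\Delta$. Form $\mu^\pm$ from it as in Lemma B.3, with first coordinate $\gamma$. The two populations of part (a) now generate identical feedback and have no common $(\Delta/8)$-solution. ∎

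If action $0$ is removed, then $s_0$ has no predecessor. Possible trajectories of any length then give only $\psi\in\{-1,0,1\}$, so the same argument rules out learning.

## D Proof of Theorem 3.1

Put $\bar\diamond_t(s,a)=\mathbb E_i[\gamma_i^t\diamond_i(s,a)]\in[0,\gamma_+^t]$. Let $V_\diamond^{\pi,H}$ be the value with rewards $\bar\diamond_t$ at times $t<H$. Let $Q^{(j)}_{\diamond,t}$ and $V^{(j)}_\diamond$ be the corresponding action values and initial value of $\pi^{(j)}$. The choice of $H$ gives
$$0\le V_\diamond^\pi-V_\diamond^{\pi,H}\le h\gamma_+^H\le\varepsilon_V.\tag{14}$$
Let $\mathcal F_j$ be the history before iteration $j$, and put $b'=b+\varepsilon_V\le h$.

**We first bound the bias.** Assume $\zeta\le\beta/(2G)$. Clearly $|\hat Q^{(j)}_{\diamond,t}(s,a)|\le G$.

Condition on $\mathcal F_j$ and the rollout $\tau$. By Lemma 3.1, the return difference in Step 2 is $y\,x^n(x^{dk}-x^{dm})$, where $x=\gamma_i$ and $y=x^tY(\tilde\tau)\in[-h,h]$. Apply (4) to $\tilde\tau=\tau$ and to $\tilde\tau=\varnothing$, subtract, and average over $i$. The conditional mean of the estimate is then within $2(\beta/4)+G\zeta\le\beta$ of
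$$\mathbb E_i\big[\gamma_i^{t-d}(Y(\tau)-Y(\varnothing))\big]=\mathbb E_i\big[\gamma_i^tR_{i,\diamond}(\tau)\big].$$
Averaging over $\tau$ gives
$$\big|\mathbb E[\hat Q^{(j)}_{\diamond,t}(s,a)\mid\mathcal F_j]-Q^{(j)}_{\diamond,t}(s,a)\big|\le\beta.\tag{15}$$
The same bounds hold for $\hat V_g^{(j)}$ as an estimate of $V_g^{(j)}$.

**We next bound the primal and dual regret.** Write $Q^{(j)}_{L,t}=Q^{(j)}_{r,t}+\lambda^{(j)}Q^{(j)}_{g,t}$, and define $\hat Q^{(j)}_{L,t}$ in the same way. Put $G'=(1+\bar\lambda)G$ and $\varepsilon_T=G\sqrt{2\iota/T}$.

Fix $(t,s,a)$, and let
$$X_j=\hat Q^{(j)}_{L,t}(s,a)-\big\langle\pi_t^{(j)}(\cdot\mid s),\hat Q^{(j)}_{L,t}(s,\cdot)\big\rangle.$$
The primal update is exponential weights with gains in $[-G',G']$. Its standard regret bound is
$$\sum_jX_j\le\frac{\log|A|}{\eta_1}+\frac{\eta_1TG'^2}{2}\le G'\sqrt{2T\iota}.$$
Since $|X_j|\le2G'$, the Azuma–Hoeffding inequality gives
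$$\sum_j\big(\mathbb E[X_j\mid\mathcal F_j]-X_j\big)\le2G'\sqrt{2T\iota}$$
with probability at least $1-e^{-\iota}$. By (15), the true advantages
$$A^{(j)}_{L,t}(s,a)=Q^{(j)}_{L,t}(s,a)-\big\langle\pi^{(j)}_t(\cdot\mid s),Q^{(j)}_{L,t}(s,\cdot)\big\rangle$$
then satisfy
$$\frac1T\sum_jA^{(j)}_{L,t}(s,a)\le(1+\bar\lambda)(3\varepsilon_T+2\beta).\tag{16}$$

The dual update is projected gradient descent with gradients bounded by $2G$. For $\lambda\in\{0,\bar\lambda\}$, it satisfies
$$\sum_j(\lambda^{(j)}-\lambda)(\hat V_g^{(j)}-b')\le\frac{\bar\lambda^2}{2\eta_2}+2\eta_2TG^2=2\bar\lambda G\sqrt T.$$
Each summand is bounded by $2\bar\lambda G$ in absolute value. Azuma–Hoeffding and (15) give, with probability at least $1-e^{-\iota}$,
$$\frac1T\sum_j(\lambda^{(j)}-\lambda)(V_g^{(j)}-b')\le\bar\lambda(4\varepsilon_T+\beta).\tag{17}$$
By a union bound, all instances of (16) and (17) hold with probability at least $1-p$. We work on this event.

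For any policy $\pi$, telescoping the Bellman equations of $\pi^{(j)}$ gives the performance difference identity
$$V_r^{\pi,H}-V_r^{(j)}+\lambda^{(j)}\big(V_g^{\pi,H}-V_g^{(j)}\big)=\sum_{t<H}\mathbb E_\pi A^{(j)}_{L,t}(s_t,a_t).$$
Average over $j$, apply (16), and add (17). If $V_g^{\pi,H}\ge b'$, then for $\lambda\in\{0,\bar\lambda\}$,
$$V_r^{\pi,H}-V_r^{\hat\pi,H}+\lambda\big(b'-V_g^{\hat\pi,H}\big)\le H(1+\bar\lambda)(7\varepsilon_T+3\beta)\le\frac\varepsilon2.\tag{18}$$
The last step uses $7\varepsilon_T\le7\beta\sqrt{2/11}\le3\beta$.

**We now bound the optimality gap.** Let $\pi^\circ$ be any feasible policy. Let $\pi$ follow $\bar\pi$ with probability $2\varepsilon_V/\xi=\varepsilon/(4h)$, and follow $\pi^\circ$ otherwise. By (14),
$$V_g^{\pi,H}\ge b',\qquad V_r^{\pi,H}\ge V_r^{\pi^\circ}-\frac{3\varepsilon}8.$$
Insert $\pi$ into (18), use (14) for $\hat\pi$, and take the supremum over $\pi^\circ$. This yields
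$$V_r^\star-V_r^{\hat\pi}+\lambda\big(b'-V_g^{\hat\pi}\big)\le\frac{7\varepsilon}8\qquad(\lambda\in\{0,\bar\lambda\}).\tag{19}$$
Taking $\lambda=0$ proves $\varepsilon$-optimality.

**We then prove feasibility.** Suppose $\Delta=b-V_g^{\hat\pi}>0$. The policy that follows $\bar\pi$ with probability $\Delta/(\Delta+\xi)$, and $\hat\pi$ otherwise, is feasible. Hence $V_r^\star\ge V_r^{\hat\pi}-h\Delta/\xi$. At $\lambda=\bar\lambda$, the left side of (19) is then at least
$$-\frac{h\Delta}\xi+\frac{8h}\xi(\Delta+\varepsilon_V)>\varepsilon.$$
This contradicts (19), so $V_g^{\hat\pi}\ge b$.

**We finally count the queries.** Lemma 3.2, applied with $\kappa/2$, gives
$$(G/\beta)^2\le Ch^C\beta^{-\alpha-\kappa/2}.$$
Also $1/\beta\le108\,hH/(\varepsilon\xi)$ and $H\le2h\log(8h^2/(\varepsilon\xi))$. Absorbing the logarithms, the number of queries is
$$2H|S||A|T\le Ch^C|S||A|(\varepsilon\xi)^{-\alpha-\kappa}\log\frac{2|S||A|}p.\tag{20}$$
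Here $C$ depends only on $\alpha$, $\kappa$ and the constants of Lemma 3.2 for the periods used.

The same estimates give $\beta/(2G)\ge(\varepsilon\xi)^{(\alpha+\kappa)/2}/(Ch^C)$, which is the stated tolerance because $h$ is determined by $I$. Each queried trajectory has length at most $H+n+d(1+\max\{k,m\})$. The support bound in Lemma 3.2 gives the stated length. ∎

**Proof of Corollary 3.1.** By (3), we can choose $\vartheta>0$, depending only on $\varrho$ and $\kappa$, such that
$$I'=[e^{-2\varrho\vartheta},e^{-\vartheta}]$$
has $\alpha(I')\le2+\kappa/2$.

If $h\ge\max\{2,2D/\vartheta\}$, then $D\log(1/\gamma_+)\le2D/h\le\vartheta$. So each state has a period $d$, a multiple of $d_s$, with $d\log(1/\gamma_+)\in[\vartheta,2\vartheta]$. Since $\gamma_-\ge\gamma_+^\varrho$, we have $x^d\in I'$ for every $x\in I$.

Take an $(I',1,h,\beta/4)$-filter $w'$ from Lemma 3.2. Set $w_{dn,k,m}=w'_{nkm}$, and set all other entries to zero. Substituting $x^d$ for $x$ in (4) shows that $w$ is an $(I,d,h,\beta/4)$-filter with the same norm.

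Run NPGPD-DC with these periods and filters. The proof above applies unchanged. It gives (20) with exponent $\alpha(I')+\kappa/2\le2+\kappa$, and with constants depending only on $\varrho$, $\kappa$ and $(L_j)$. ∎
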